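# ON THE SHARP SARD THEOREM FOR VECTOR GENERALIZED SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider vector generalized semi-infinite problems with $p$ objectives, $n>p$ variables, an $m$-dimensional index variable and $C^r$ data. If $r\ge\max\{n-p+1,\ m(n-p)\}$, the objective values of the Karush-Kuhn-Tucker points satisfying the extended Mangasarian-Fromovitz constraint qualification (EMFCQ) form a set of measure zero. For every smaller $r\ge1$ there is a problem that satisfies EMFCQ everywhere and whose locally properly efficient values are dense in an open set. Moreover, if $r\ge mn$, then EMFCQ holds on the whole feasible set for almost every right-hand side of the upper and lower level constraints, and this can fail for $r<mn$. Both results come with optimal bounds on the Hausdorff dimension.

**KEYWORDS:** vector optimization, generalized semi-infinite programming, Sard theorem, constraint qualification, properly efficient point.

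**MSC:** 90C29, 90C34, 90C31, 58K05.

**RESUMEN**

Consideramos problemas vectoriales semi-infinitos generalizados con $p$ objetivos, $n>p$ variables, índices de dimensión $m$ y datos $C^r$. Si $r\ge\max\{n-p+1,\ m(n-p)\}$, los valores de los puntos de Karush-Kuhn-Tucker que cumplen EMFCQ forman un conjunto de medida cero. Si $r\ge mn$, EMFCQ se cumple para casi todo lado derecho de las restricciones de ambos niveles. Ambos umbrales son óptimos.

**PALABRAS CLAVE:** optimización vectorial, programación semi-infinita generalizada, teorema de Sard.

## 1. INTRODUCTION

We study the size of the set of objective values that pass the first order optimality test in vector generalized semi-infinite programming. A problem of this class is given by

- an objective mapping $f=(f_1,\dots,f_p):\mathbb R^n\to\mathbb R^p$,
- a constraint function $G:\mathbb R^n\times\mathbb R^m\to\mathbb R$,
- finitely many functions $v_l:\mathbb R^n\times\mathbb R^m\to\mathbb R$, $l\in L$ (with $0\notin L$), which define the index set $Y(x)=\{y\in\mathbb R^m\mid v_l(x,y)\ge0,\ l\in L\}$.

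As in [8], the problem reads
$$VGSIP:\quad \text{"min"}\ f(x)\ \text{ s.t. }\ x\in M:=\{x\in\mathbb R^n\mid G(x,y)\ge0,\ y\in Y(x)\}.$$

Our standing assumptions are:

- The functions $f,G,v_l$ are of class $C^r$ for an integer $r\ge1$. Gradients and multipliers are row vectors.
- The dimensions satisfy $m\ge1$, $p\ge1$ and $d:=n-p\ge1$.

Local boundedness of the mapping $Y$ is assumed only where we say so.

**Definition 1.1.** Let $x\in M$.

(a) The point $x$ is *locally weakly efficient* if no $x'\in M$ near $x$ satisfies $f_i(x')<f_i(x)$ for all $i$.

(b) The point $x$ is *locally properly efficient* (cf. [6]) if there is $\Lambda>0$ with the following property. Whenever $x'\in M$ is near $x$ and $f_i(x')<f_i(x)$, some $j$ satisfies $f_i(x)-f_i(x')\le\Lambda\,(f_j(x')-f_j(x))$.

Every local minimizer of $f_1+\dots+f_p$ on $M$ has property (b), with $\Lambda=p$.

Since $M$ need not be closed, we use the symmetric description from [9]. Put $\sigma_0=G$ and $\sigma_l=-v_l$ for $l\in L$. The set
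$$\widehat M=\Big\{x\in\mathbb R^n\ \Big|\ \max_{l\in L\cup\{0\}}\sigma_l(x,y)\ge0\ \text{ for all } y\in\mathbb R^m\Big\}$$
is closed and contains $M$. For $x\in\widehat M$, the set of *active indices* is $Y_0(x)=\{y\mid\max_l\sigma_l(x,y)=0\}$. For $y\in Y_0(x)$ let $I(x,y)=\{l\mid\sigma_l(x,y)=0\}$ and
$$V(x,y)=\Big\{\sum_l\gamma_lD_x\sigma_l(x,y)\ \Big|\ \gamma_l\ge0,\ \sum_l\gamma_l=1,\ \sum_l\gamma_lD_y\sigma_l(x,y)=0\Big\},$$
where $l$ runs through $I(x,y)$. Finally, put $V(x)=\bigcup_{y\in Y_0(x)}V(x,y)$.

For $x\in M$ this is the set of gradients of lower level Lagrangians used in [8, 12]. If, in addition, the lower level linear independence constraint qualification (LICQ) holds at $y$, then $V(x,y)$ is a single point. We write conv for the convex hull and co for the convex cone hull, with $\mathrm{co}\,\emptyset=\{0\}$.

**Definition 1.2.** Let $x\in\widehat M$.

(a) *EMFCQ* holds at $x$ if $0\notin\mathrm{conv}\,V(x)$.

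(b) The point $x$ is a *Karush-Kuhn-Tucker (KKT) point* if $\lambda Df(x)\in\mathrm{co}\,V(x)$ for some $\lambda\ne0$ with non-negative entries.

We denote by $\mathcal K$ the set of KKT points at which EMFCQ holds. Our starting point is the following result of Guerra-Vázquez, Hernández-Rebollar and Rückmann. Their proof provides a multiplier $\lambda\neq0$.

**Proposition 1.1.** [8, Theorem 3.1] If $Y$ is locally bounded, every locally weakly efficient point at which EMFCQ holds belongs to $\mathcal K$.

Two questions decide how useful this rule is. Does its conclusion exclude almost all objective values? Does its hypothesis hold for almost all right-hand sides? For finitely many constraints, such questions are answered by the Morse-Sard theorem [13, 18], see [19]. Our goal is to answer them for VGSIP, with the exact order of differentiability. Put
$$r^*=\max\{\,n-p+1,\ m(n-p)\,\}.$$

- The Hausdorff dimension of $f(\mathcal K)$ is at most $\min\{p,\ p-1+r^*/r\}$, and $f(\mathcal K)$ is a null set if $r\ge r^*$ (Theorem 3.1).
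- If $r\ge mn$, then for almost every shift of $G$ and the $v_l$ by constants, EMFCQ holds at all feasible points (Theorem 3.2).
- These bounds cannot be improved for any choice of the dimensions (Theorems 3.3 and 3.4). For $r<m(n-p)$, the locally properly efficient values can be dense in an open set even when EMFCQ holds everywhere and all functions are affine in $x$.

Without constraints the threshold is $n-p+1$. Its sharpness goes back to Whitney [21], and the dimension bound is due to Dubovitskiĭ and Federer, see [5, 10]. Sard theorems for extremal value functions of smooth families were obtained by Yomdin [23], Rohde [16] and Rifford [15].

The closest work is that of Barbet, Dambrine, Daniilidis and Rifford [1, 2], which includes applications to standard semi-infinite and Pareto optimization. For the minimum of a $C^r$ family of functions on $\mathbb R^n$ over a compact $m$-dimensional manifold, the sufficient condition in [2] is $r\ge n+m(n+1)$. As a by-product we lower it to $r\ge m(n-1)+1$ (Corollary 3.2). Sard theorems for definable data are given in [11]. The genericity of EMFCQ on $\widehat M$ under perturbations in a function space was shown in [9]. Locally efficient values form a meagre set under mild hypotheses [4]; what is at stake here is their closure.

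As in [2, 15], we treat finitely many active indices as additional variables. Since $d+1$ indices may be needed, this device and the classical theorem lead to the condition $r\ge m(d+1)$. To reach $md$ we use an alternative. An index with two independent Lagrangian gradients supplies an extra equation or makes another index superfluous. If there is no such index, feasibility yields one-sided inequalities between neighbouring KKT values.

The remaining sections are arranged as follows. Section 2 collects auxiliary results. Section 3 contains the Sard theorems and the examples proving their sharpness. Section 4 gives some conclusions.

## 2. NOTATIONS AND LEMMAS

We use the following notations.

- The *contingent cone* $\Gamma(x,\widehat M)$ consists of all limits $\xi$ of vectors $\xi^\nu$ such that $x+t^\nu\xi^\nu\in\widehat M$ for some $t^\nu\downarrow0$.
- $\mathcal H^s$ is the $s$-dimensional Hausdorff measure. A *null set* is a set of Lebesgue measure zero. Manifolds are second countable and have no boundary.
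- For an integer $\vartheta\ge1$, a set $Z\subset\mathbb R^p$ is *$\vartheta$-thin* if $\mathcal H^{p-1+\vartheta/r}(Z)=0$.

Countable unions of $\vartheta$-thin sets are $\vartheta$-thin. A $\vartheta$-thin set is $\vartheta'$-thin for $\vartheta'\ge\vartheta$, and it is a null set if $r\ge\vartheta$.

**Lemma 2.1.** ([22]; see [10, Theorem 3.2]) Let $P:\mathbb R^k\to\mathbb R^p$ be a polynomial of degree at most $r$, and let $0<\varepsilon\le1$. In a ball of radius $\delta$, consider the points at which all singular values of $DP$ are at most $1$ and the $p$-th largest is at most $\varepsilon$. Their image under $P$ can be covered by at most $C\varepsilon^{1-p}$ balls of radius $\varepsilon\delta$, where $C$ depends only on $k,p,r$.

The next lemma is a standard consequence; compare [14].

**Lemma 2.2.** Let $F$ be a $C^r$ mapping from a $C^r$ manifold to $\mathbb R^p$. Let $A$ be a set of points at which $\operatorname{rank}DF<p$. If $A$ is covered by countably many $C^1$ submanifolds of dimension at most $p-1+\vartheta$, then $F(A)$ is $\vartheta$-thin.

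**Proof.** After a countable decomposition and a scaling of $F$, we may assume the following:

- $F$ is defined on an open ball and $\|DF\|\le1/2$.
- $D^rF$ has a positive modulus of continuity $\omega$.
- For all small $\delta$, the set $A$ is covered by $O(\delta^{1-p-\vartheta})$ balls of radius $\delta$ inside the domain.

On each of these balls, the Taylor polynomial $P$ of degree $r$ at the centre satisfies $\|DF-DP\|\le\varepsilon$ and $\|F-P\|\le\varepsilon\delta$, where $\varepsilon=C\omega(\delta)\delta^{r-1}$. Lemma 2.1 applies to the points of $A$ in this ball. Hence $F(A)$ is covered by $O(\delta^{1-p-\vartheta}\varepsilon^{1-p})$ balls of radius $2\varepsilon\delta$. Finally,
$$\delta^{1-p-\vartheta}\,\varepsilon^{1-p}\,(\varepsilon\delta)^{p-1+\vartheta/r}=(C\omega(\delta))^{\vartheta/r}\to0\quad\text{as }\delta\downarrow0.\qquad\triangle$$

We also need a known outer estimate for the contingent cone (cf. [20]) and two classical facts (cf. [17, Chapter IX]). We include the short proofs.

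**Lemma 2.3.** Let $x\in\widehat M$ and $y\in Y_0(x)$. If $V(x,y)$ consists of positive multiples of a vector $w$, then $w\xi\ge0$ for all $\xi\in\Gamma(x,\widehat M)$.

**Proof.** Let $w\xi<0$. There is $\zeta\in\mathbb R^m$ with
$$D_x\sigma_l(x,y)\xi+D_y\sigma_l(x,y)\zeta<0,\quad l\in I(x,y).$$
Otherwise, we could separate the affine space formed by the left-hand sides from the open negative orthant, and obtain $w'\in V(x,y)$ with $w'\xi\ge0$.

If $\xi^\nu\to\xi$ and $t^\nu\downarrow0$, it follows that $\sigma_l(x+t^\nu\xi^\nu,y+t^\nu\zeta)<0$ for all $l\in L\cup\{0\}$ and all large $\nu$. Thus $\xi\notin\Gamma(x,\widehat M)$. △

A vector $\eta\ne0$ is called an *inner normal* of $Z\subset\mathbb R^k$ at $z\in Z$ if $\eta(z'-z)\ge-o(\|z'-z\|)$ as $z'\to z$ in $Z$.

**Lemma 2.4.** Let $Z\subset\mathbb R^k$ be arbitrary.

(i) The points of $Z$ having an inner normal lie on countably many Lipschitz graphs of dimension $k-1$.

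(ii) The points having an inner normal with last coordinate zero project onto a null set in the space of the first $k-1$ coordinates.

**Proof.** (i) Take $\eta$ from a countable dense set of unit vectors, and take $i\in\mathbb N$. Consider the points $z\in Z$ such that $\eta(z'-z)\ge-\frac12\|z'-z\|$ for all $z'\in Z$ with $\|z'-z\|<1/i$. Two such points at distance less than $1/i$ satisfy $|\eta(z'-z)|\le\frac12\|z'-z\|$. So these points lie locally on a Lipschitz graph over $\eta^\perp$. Every point with an inner normal occurs for some $\eta$ and $i$.

(ii) Work on one of these graphs. Almost every point in question is a point of differentiability of the graph and a point of outer density one of the set in question. At such a point every tangent direction is a limit of secant directions of $Z$. The tangent plane is therefore orthogonal to the inner normal, and so it contains the last coordinate direction. The Jacobian of the projection vanishes there, and the area formula gives the assertion. △

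The last lemma is a construction of Whitney type [21]. Let $K\ge2$ be an integer, $N=K^m$ and $\mathcal D=\{0,\dots,N-1\}^{\mathbb N}$. For a real number $B\ge N$ put
$$\alpha_B(e)=\sum_{k\ge1}e_kB^{-k}\in[0,1],\qquad e\in\mathcal D.$$
In the lexicographic order, $\alpha_B$ is non-decreasing, and it is strictly increasing if $B>N$.

**Lemma 2.5.** There are points $y_e\in[0,1]^m$, $e\in\mathcal D$, and a mapping $y\mapsto e(y)$ from $\mathbb R^m$ to $\mathcal D$ with the following property. For each $B\ge N$ with $B>(2K)^r$ there are $C^r$ functions $a_B,b_B:\mathbb R^m\to[0,1]$ such that:

(i) $a_B(y)\le\alpha_B(e(y))\le b_B(y)$ for all $y$.

(ii) $a_B(y_e)=b_B(y_e)=\alpha_B(e)$ and $Da_B(y_e)=0$ for all $e$.

(iii) If $e$ has finitely many non-zero digits, then $a_B=\alpha_B(e)$ on a non-empty open subset of $(0,1)^m$.

**Proof.** We define cubes $Q_\tau$ for finite words $\tau$ of digits, starting with $Q_\emptyset=[0,1]^m$. Divide $Q_\tau$ into $N$ congruent cubical cells, numbered $0,\dots,N-1$. Let $Q_{\tau i}$ be the closed cube concentric with cell $i$ and of half its side length. Let $\chi_{\tau i}$ be a rescaled copy of one fixed smooth function with values in $[0,1]$, equal to $1$ on $Q_{\tau i}$ and supported in the interior of cell $i$. Put
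$$a_B=\sum_{k\ge1}B^{-k}\sum_{|\tau|=k}\tau_k\chi_\tau,\qquad b_B=\frac{N-1}{B-1}-\sum_{k\ge1}B^{-k}\sum_{|\tau|=k}(N-1-\tau_k)\chi_\tau.$$
Words of equal length give disjoint supports. The $k$-th terms therefore have $C^r$ norm $O(B^{-k}(2K)^{rk})$, and both series converge in $C^r$.

Let $y_e$ be the common point of the cubes $Q_{e_1\dots e_k}$, and put $e(y_e)=e$. Each $\chi_\tau$ equals $0$ or $1$ at $y_e$, and hence has zero gradient there. This proves (ii).

For any other $y$, let $\tau$ be the longest word with $y\in Q_\tau$, or the empty word if there is none. The functions $\chi$ belonging to the non-empty initial segments of $\tau$ equal $1$ at $y$. All others vanish at $y$, with the possible exception of one $\chi_{\tau i}$; take $i=0$ if there is no exception. Then (i) holds with $e(y)=\tau i00\dots$.

Finally, $a_B=\alpha_B(\tau00\dots)$ on the part of the interior of $Q_\tau$ outside the supports of the $\chi_{\tau i}$. This proves (iii). △

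## 3. SARD THEOREMS FOR KKT POINTS AND FOR EMFCQ, AND THEIR SHARPNESS

In this section we prove

- the upper bounds (Theorems 3.1 and 3.2) and
- their optimality (Theorems 3.3 and 3.4).

Both upper bounds come from one proposition, in which the multipliers of the objectives may have any sign. Let $R(x)$ be the row space of $Df(x)$, and let
$$\mathcal B=\{x\in\widehat M\mid \text{EMFCQ holds at }x,\ \ \dim R(x)=p,\ \ R(x)\cap\mathrm{conv}\,V(x)\ne\emptyset\}.$$

**Proposition 3.1.** (i) The set $f(\mathcal B)$ is $md$-thin.

(ii) Let $\mathcal B_1$ consist of those $x\in\mathcal B$ for which every $V(x,y)$, $y\in Y_0(x)$, is a single point. If $r\ge m(d-1)+1$, then $f(\mathcal B_1)$ is a null set.

**Proof.** Put $\vartheta_q=d+q(m-1)$. This is non-decreasing in $q$, with $\vartheta_d=md$ and $\vartheta_{d-1}=m(d-1)+1$.

*Step 1: a minimal representation.* Let $x\in\mathcal B$. Let $\pi$ be the projection of the space of row vectors onto its quotient by $R(x)$, which has dimension $d$. Choose a convex combination
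$$0=\sum_{j=1}^J\mu_j\pi(w_j),\qquad \mu_j>0,\quad y^j\in Y_0(x),\quad w_j\in V(x,y^j),$$
with $J$ minimal. The indices $y^j$ need not be distinct.

By Carathéodory's argument the $\pi(w_j)$ are affinely independent. Their affine hull contains $0$, so they span a space of dimension $J-1$. Hence $J\le d+1$, and every linear relation among them is a multiple of $\mu$. By EMFCQ, $\sum_j\mu_jw_j\neq0$. Consequently,
$$\left.\begin{array}{l}w_1,\dots,w_J\text{ are linearly independent},\\[2pt] \dim\big(R(x)+\mathrm{span}\{w_1,\dots,w_J\}\big)=p+J-1,\\[2pt] \sum_j\mu_jw_j=\lambda Df(x)\text{ for some }\lambda\ne0.\end{array}\right\}\tag{3.1}$$

*Step 2: reducible points.* Given any $q$ active indices $y^1,\dots,y^q$ at $x$, regard the functions $\sigma_l(x,y^j)$, $l\in I(x,y^j)$, $j\le q$, as functions on $\mathbb R^n\times(\mathbb R^m)^q$. Let $E$ be the span of their gradients at $(x,y^1,\dots,y^q)$. By the definition of $V$,
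$$(w,0)\in E\quad\text{for all }w\in V(x,y^j),\ j\le q.\tag{3.2}$$
For $1\le q\le d$, call $x$ *$q$-reducible* if $q$ active indices can be chosen so that $\dim E\ge q+1$ and $(\lambda'Df(x),0)\in E$ for some $\lambda'\ne0$.

We claim that the values of the $q$-reducible points form a $\vartheta_q$-thin set. Select among the above functions some whose gradients form a basis of $E$. The points at which the selected functions vanish and have independent gradients form a $C^r$ manifold $\mathcal N$ with
$$\dim\mathcal N\le n+qm-(q+1)=p-1+\vartheta_q.$$
At $(x,y^1,\dots,y^q)$ the differential of $\lambda'f$ vanishes on the tangent space of $\mathcal N$. So $f|_{\mathcal N}$ has rank less than $p$ there. Only finitely many manifolds $\mathcal N$ occur, and Lemma 2.2 proves the claim.

*Step 3: an index with two independent gradients.* Return to (3.1). Suppose that one of the sets $V(x,y^j)$, say the first, contains a vector $w'$ that is not a multiple of the corresponding $w_j$. We use (3.2) in three cases.

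- If $w'\in\mathrm{span}\{w_1,\dots,w_J\}$, then $w'$ can replace some $w_i$ with $i\ne1$ without changing this span. Omitting $y^i$, we see that $x$ is $(J-1)$-reducible.
- If $w'$ is outside this span and $J\le d$, then $x$ is $J$-reducible.
- If $w'$ is outside this span and $J=d+1$, omit $y^{d+1}$. The vectors $w',w_1,\dots,w_d$ span a space of dimension $d+1$. It meets $R(x)$ non-trivially, because $d+1+p>n$. So $x$ is $d$-reducible.

By Step 2, the values of all these points form an $md$-thin set. For the remaining points, EMFCQ excludes non-positive multiples. We may therefore assume from now on that
$$V(x,y^j)\subset\{t w_j\mid t>0\},\qquad j=1,\dots,J.\tag{3.3}$$
All points of $\mathcal B_1$ have this property.

*Step 4: the cases $J=d+1$ and $J=d$.* We show that the points with (3.3) and $J=d+1$ have a $1$-thin set of values, and that those with (3.3) and $J=d$ have a null set of values.

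If $J=d+1$, put $\Phi=f$. If $J=d$, put $\Phi(x)=(f(x),x_i)$ for a suitable coordinate $x_i$. By (3.1), we can arrange in both cases that the rows of $D\Phi(x)$ and the $w_j$ span all row vectors.

Let $0\ne\xi\in\Gamma(x,\widehat M)$. Lemma 2.3 gives $w_j\xi\ge0$ for all $j$, and hence $\lambda Df(x)\xi\ge0$. Moreover, $D\Phi(x)\xi\ne0$. Otherwise $\sum_j\mu_jw_j\xi=0$, so that all $w_j\xi$ vanish, which forces $\xi=0$.

By compactness of the unit sphere, there are a constant $C$ and a neighbourhood $U$ of $x$ such that, for $x'\in\widehat M\cap U$,
$$\|x'-x\|\le C\|\Phi(x')-\Phi(x)\|,\qquad\lambda(f(x')-f(x))\ge-o(\|x'-x\|).$$
Thus the set $Z=\Phi(\widehat M\cap U)$ has an inner normal at $\Phi(x)$, namely $\lambda$ if $J=d+1$ and $(\lambda,0)$ if $J=d$. Taking $U$ from a countable base, we obtain only countably many sets $Z$. The two assertions now follow from Lemma 2.4 (i) and (ii), respectively.

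*Step 5: the case $J\le d$.* We show that the points with (3.3) and a given $J\le d$ have a $\vartheta_J$-thin set of values.

Let $E$ belong to $y^1,\dots,y^J$. If $\dim E>J$, then $x$ is $J$-reducible and Step 2 applies. Otherwise $E$ is spanned by the vectors $(w_j,0)$. Then $D_y\sigma_l(x,y^j)=0$ for $l\in I(x,y^j)$, and hence $D_x\sigma_l(x,y^j)\in V(x,y^j)$. By (3.3),
$$D\sigma_l(x,y^j)\text{ is a positive multiple of }(w_j,0)\text{ for all }l\in I(x,y^j).\tag{3.4}$$

Fix sets $I_1,\dots,I_J$. Let $A$ be the set of all tuples $(x,\mathbf y)$, $\mathbf y=(y^1,\dots,y^J)$, that arise in this way with $I(x,y^j)=I_j$. By the Lindelöf property, it suffices to treat the part of $A$ near one of its points $(\bar x,\bar{\mathbf y})$. From now on $w_j,\mu_j,\lambda$ belong to that point. After renumbering the objectives and possibly changing the sign of $f_p$, we have $\lambda_p>0$.

By (3.1), the vectors $w_1,\dots,w_J,Df_1(\bar x),\dots,Df_{p-1}(\bar x)$ are independent. Complete them to a basis by the rows of a $k\times n$ matrix $S$, where
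$$k=d+1-J,\qquad 1\le k\le d\le\vartheta_J.$$
In this basis, the coefficient of $w_j$ in $Df_p(\bar x)$ is $\mu_j/\lambda_p>0$. By (3.4) and continuity, there are a ball $U$ around $\bar x$, a neighbourhood $U'$ of $\bar{\mathbf y}$ and a constant $C_0$ with two properties.

(P1) On $U\times U'$ we have $\sigma_l(x,y^j)<0$ for all $l\notin I_j$.

(P2) Let $\mathbf y\in U'$ and $l(j)\in I_j$. Evaluate each of the gradients $D_x\sigma_{l(j)}(\cdot,y^j)$ and $Df_i(\cdot)$ at its own arbitrary point of $U$. Then $Df_p$ is a linear combination of the $D_x\sigma_{l(j)}$, the $Df_i$ with $i<p$, and the rows of $S$. The coefficients of the $D_x\sigma_{l(j)}$ lie in $(0,C_0)$.

Fix $l_j\in I_j$. By the implicit function theorem, the system
$$\sigma_{l_j}(x,y^j)=0\ \ (j\le J),\qquad f_i(x)=u_i\ \ (i<p),\qquad Sx=s$$
has a locally unique $C^r$ solution $x=X(u,s,\mathbf y)$. We restrict $(u,s,\mathbf y)$ to a compact box around the base point, so small that $X\in U$ and $\mathbf y\in U'$. We use $(u,s,\mathbf y)$ as coordinates for the nearby points of $A$, and put
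$$h=f_p\circ X,\qquad g_{jl}(u,s,\mathbf y)=\sigma_l(X(u,s,\mathbf y),y^j),\quad l\in I_j.$$
At each of these points of $A$ we have $g_{jl}=0$. Furthermore, (3.1) and (3.4), applied at that point, show that $f\circ X=(u,h)$ has rank less than $p$. In particular, $D_sh=0$ there.

As in the classical proof [13], we separate the flat points from the others.

*Non-flat points.* Suppose that, at a point of $A$, some partial derivative with respect to $s$, of order between $1$ and $r$, of $h$ or of a $g_{jl}$ is non-zero. Choose one of lowest order. It is a derivative of a $C^1$ function $\partial_s^\beta h$ or $\partial_s^\beta g_{jl}$ that vanishes at the point. Hence these points lie on finitely many $C^1$ hypersurfaces, of dimension
$$(p-1)+k+Jm-1=p-1+\vartheta_J.$$
By Lemma 2.2, their values form a $\vartheta_J$-thin set.

*Flat points.* Let $(x,\mathbf y)$ and $(x',\mathbf y')$ be two of the remaining points, with coordinates $(u,s,\mathbf y)$ and $(u',s',\mathbf y')$. Consider the intermediate point
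$$x''=X(u',s',\mathbf y).$$
We use Taylor's formula in $s$, followed by the Lipschitz property in $u$. This gives
$$|f_p(x'')-f_p(x)|\le\Theta,\qquad|\sigma_l(x'',y^j)|\le\Theta\quad(l\in I_j),$$
where
$$\Theta=C_1\|u'-u\|+\omega(\|s'-s\|)\,\|s'-s\|^r.$$
The constant $C_1$ and the increasing modulus $\omega$ do not depend on the two points.

Now we use $x'\in\widehat M$. For each $j$ there is $l(j)$ with $\sigma_{l(j)}(x',y^j)\ge0$, and $l(j)\in I_j$ by (P1). Thus, in passing from $x''$ to $x'$, each function $\sigma_{l(j)}(\cdot,y^j)$ decreases by at most $\Theta$. The functions $f_1,\dots,f_{p-1}$ and $S$ have the same values at $x''$ and $x'$.

Apply the mean value theorem to each of these functions, and to $f_p$, on the segment from $x''$ to $x'$. By (P2), we get $f_p(x')-f_p(x'')\ge-JC_0\Theta$. Hence $f_p(x')-f_p(x)\ge-(JC_0+1)\Theta$. Exchanging the two points yields
$$|f_p(x')-f_p(x)|\le(JC_0+1)\,\Theta.\tag{3.5}$$
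Note that the right-hand side does not involve $\mathbf y'-\mathbf y$.

Let $\varepsilon=\omega(\delta)\delta^r$. Cover the range of $s$ by $O(\delta^{-k})$ sets of diameter at most $\delta$, and the range of $u$ by $O(\varepsilon^{1-p})$ sets of diameter at most $\varepsilon$. By (3.5), the values of the flat points over each product of two such sets have diameter $O(\varepsilon)$. Since
$$\delta^{-k}\varepsilon^{1-p}\varepsilon^{p-1+k/r}=\omega(\delta)^{k/r}\to0,$$
the values of the flat points form a $k$-thin, and hence $\vartheta_J$-thin, set. This completes Step 5.

Assertion (i) follows from Step 3, Step 4 for $J=d+1$, and Step 5. Assertion (ii) follows from Step 4 for $J\ge d$ and Step 5 for $J\le d-1$. △

**Remark 3.1.** The proof allows $L=\emptyset$, and it uses the index variable only near finitely many active indices at a time. It therefore remains valid if $y$ ranges over an $m$-dimensional $C^r$ manifold instead of $\mathbb R^m$.

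We can now state the Sard theorem for VGSIP.

**Theorem 3.1.** Let $r^*=\max\{n-p+1,\ m(n-p)\}$.

(i) We have $\mathcal H^{p-1+r^*/r}(f(\mathcal K))=0$. In particular, $f(\mathcal K)$ is a null set if $r\ge r^*$. For $C^\infty$ data its Hausdorff dimension is at most $p-1$.

(ii) Let $\mathcal K_1$ consist of the points of $\mathcal K\cap M$ at which the lower level LICQ holds for all active indices. Then $f(\mathcal K_1)$ is a null set already for $r\ge\max\{n-p+1,\ m(n-p-1)+1\}$.

**Proof.** Since $n=p-1+(d+1)$, Lemma 2.2 shows that the points with $\operatorname{rank}Df<p$ have a $(d+1)$-thin set of values. At any other point $x\in\mathcal K$, the vector $\lambda Df(x)\in\mathrm{co}\,V(x)$ is non-zero. A positive multiple of it then lies in $\mathrm{conv}\,V(x)$, so that $x\in\mathcal B$. If $x\in\mathcal K_1$, then $x\in\mathcal B_1$. Proposition 3.1 gives both assertions. △

**Corollary 3.1.** Suppose

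- that $Y$ is locally bounded,
- that $\Omega\subset\mathbb R^n$ is compact and EMFCQ holds on $\Omega\cap\widehat M$.

Then the closure of the set of values of the locally weakly efficient points in $\Omega$ is $r^*$-thin. If $r\ge r^*$, it is a null set, and these values are nowhere dense.

**Proof.** Since $Y_0(x)\subset Y(x)$, the mapping $V$ is locally bounded and has a closed graph on $\widehat M$. Under EMFCQ, $x$ is a KKT point exactly when
$$0\in\mathrm{conv}\big(\{Df_1(x),\dots,Df_p(x)\}\cup(-V(x))\big).$$
By Carathéodory's theorem this is a closed condition. So $f(\mathcal K\cap\Omega)$ is compact. It contains the values in question by Proposition 1.1, and it is $r^*$-thin by Theorem 3.1. △

Next we turn to EMFCQ itself. The objectives play no role here, and $n\ge1$ is arbitrary. For $c\in\mathbb R^{|L|+1}$, replace $G$ by $G-c_0$ and $v_l$ by $v_l+c_l$, and let $\widehat M_c$ be the resulting set $\widehat M$. Define
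$$\Delta=\{c\in\mathbb R^{|L|+1}\mid\text{EMFCQ fails at some point of }\widehat M_c\}.$$

**Theorem 3.2.** We have $\mathcal H^{|L|+mn/r}(\Delta)=0$. In particular, if $r\ge mn$, then for almost every $c$ the condition EMFCQ holds at every point of $\widehat M_c$.

**Proof.** Consider the problem with variables $(x,c)$, constraint functions $\sigma_l(x,y)-c_l$ and objective mapping $(x,c)\mapsto c$. For this problem $p=|L|+1$ and $d=n$.

Its set $V(x,c)$ consists of the vectors $(w,-\gamma)$, where $w$ is a Lagrangian gradient at $x$ for the shifted constraints and $\gamma$ is a corresponding multiplier, extended by zeros. Since $\sum_l\gamma_l=1$, the new problem satisfies EMFCQ everywhere.

Moreover, EMFCQ fails at $x\in\widehat M_c$ exactly when $\mathrm{conv}\,V(x,c)$ meets $\{0\}\times\mathbb R^{|L|+1}$. This is the row space of the derivative of the new objective mapping. Hence $\Delta$ is the image of the set $\mathcal B$ of the new problem, and Proposition 3.1 (i) applies. △

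The same device gives the result on minimum functions announced in Section 1.

**Corollary 3.2.** Let $Q$ be a compact $C^r$ manifold of dimension $m\ge1$, let $g\in C^r(\mathbb R^n\times Q)$, and put $\varphi(x)=\min_{y\in Q}g(x,y)$. If $r\ge m(n-1)+1$, the Clarke critical values of $\varphi$ form a null set.

**Proof.** Take the variables $(x,t)$, the objective $t$, $L=\emptyset$ and $\sigma_0=g(x,y)-t$. Then $d=n$. Every active index contributes the single vector $(D_xg(x,y),-1)$, so EMFCQ holds.

If $x$ is Clarke critical, then $0$ is a convex combination of vectors $D_xg(x,y)$ with minimizers $y$, by [3, Theorem 2.1]. Thus $(x,\varphi(x))\in\mathcal B_1$. Now use Proposition 3.1 (ii) and Remark 3.1. △

The following example underlies both sharpness results. For $d\ge2$ it is a placement problem: $d$ intervals of a common length $\rho$ must avoid a Cantor set. The use of sums of Cantor sets in counterexamples to Sard's theorem is known, see [7].

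**Example 3.1.** Let $0<\kappa\le1$ and $\kappa<md/r$. Put
$$N=K^m,\qquad B=K^{md/\kappa}\ge N^d,$$
with $K$ so large that $B>(2K)^r$. Let $B'=B$ if $d\ge2$, and $B'=2B$ if $d=1$. In the notation of Lemma 2.5, write
$$\alpha=\alpha_B,\qquad\beta=\alpha_{B'},\qquad a=a_B,\qquad b=b_{B'}.$$
Then $\alpha$ is non-decreasing and $\beta$ is strictly increasing. The set
$$T=\Big\{\sum_{j=1}^dN^{j-1}\alpha(e^j)\ \Big|\ e^j\in\mathcal D\Big\}=\Big\{\sum_{k\ge1}t_kB^{-k}\ \Big|\ t_k\in\{0,\dots,N^d-1\}\Big\}\tag{3.6}$$
is self-similar and satisfies the open set condition. Its Hausdorff dimension is $\log N^d/\log B=\kappa$, and $T=[0,1]$ if $\kappa=1$.

Choose

- cubes $z^j+[0,1]^m$, $j=1,\dots,d$, with bounded open neighbourhoods $U_j$ whose closures are disjoint,
- smooth functions $\psi_j\ge0$ on $\mathbb R^m$ with $\sum_j\psi_j=1$ and $\psi_j=1$ on $U_j$,
- a smooth function $\theta\ge0$ that vanishes on the cubes, is at least $3$ outside $\bigcup_jU_j$, and tends to infinity as $\|y\|\to\infty$.

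Write $x=(x_1,\dots,x_d,\rho,u)\in\mathbb R^n$ with $u\in\mathbb R^{p-1}$. Let $L=\{1\}$ and
$$G(x,y)=\sum_j\psi_j(y)\big(x_j-a(y-z^j)\big),$$
$$v_1(x,y)=\sum_j\psi_j(y)\big(x_j-b(y-z^j)\big)+\rho-\theta(y).$$
These functions are $C^r$ and affine in $x$. The growth of $\theta$ makes $Y$ locally bounded.

For the direction $\xi=(1,\dots,1,-2,0)$ we have $D_x\sigma_0\,\xi=D_x\sigma_1\,\xi=1$ everywhere. Hence $w\xi=1$ for all $w\in\mathrm{conv}\,V(x)$, and EMFCQ holds on all of $\widehat M$.

We claim that a point with $\rho<2$ belongs to $M$ if and only if
$$x_j+\rho\ge\beta(e)\ \Longrightarrow\ x_j\ge\alpha(e)\qquad\text{for all }j\le d,\ e\in\mathcal D.\tag{3.7}$$
Necessity follows from Lemma 2.5 (ii), with $y=z^j+y_e$.

Conversely, assume (3.7) and let $v_1(x,y)\ge0$. If $y\in U_j$, put $e=e(y-z^j)$. Lemma 2.5 (i) gives $x_j+\rho\ge\beta(e)$. Hence $x_j\ge\alpha(e)\ge a(y-z^j)$, that is, $G(x,y)\ge0$. If $y$ lies in no $U_j$, then $G(x,y)-v_1(x,y)\ge\theta(y)-1-\rho>0$. This proves the claim. △

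**Theorem 3.3.** Let $n>p\ge1$ and $m,r\ge1$, and let $0<\kappa\le1$ with $\kappa<r^*/r$. There is a VGSIP with $C^r$ data and $|L|=1$ such that

- $Y$ is locally bounded and EMFCQ holds at every point of $\widehat M$,
- the closure of the set of values of the locally properly efficient points in $[-1,1]^n$ has Hausdorff dimension at least $p-1+\kappa$,
- this closure has non-empty interior if $\kappa=1$. This choice of $\kappa$ is admissible whenever $r<r^*$.

If $\kappa<m(n-p)/r$, then $f$ can be chosen linear, and $G$ and $v_1$ affine in $x$.

**Proof.** *Case 1: $\kappa<md/r$.* Take the constraints of Example 3.1 and the objectives
$$f_i=u_i\quad(i<p),\qquad f_p=\sum_{j=1}^dN^{j-1}x_j-\sum_{i<p}u_i.$$
Let $e^1,\dots,e^d\in\mathcal D$ be eventually, but not identically, equal to $N-1$. Each $e^j$ has an immediate lexicographic successor $e^j_+$. Put $x_j=\alpha(e^j)$ and choose $\rho\in(-1,1)$ with
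$$\beta(e^j)<x_j+\rho<\beta(e^j_+),\qquad j=1,\dots,d.$$
For $d=1$ this is possible because $\beta$ is strictly increasing. For $d\ge2$ we have $\alpha=\beta$, and every small $\rho>0$ will do.

Let $u$ be arbitrary. By (3.7), near the resulting point the set $M$ is described by the inequalities $x_j\ge\alpha(e^j)$, $j\le d$. The point is therefore a local minimizer of $\sum_if_i=\sum_jN^{j-1}x_j$, and so it is locally properly efficient.

The sequences used are dense in $\mathcal D$. Hence the closure of the values contains
$$\Big\{z\in\mathbb R^p\ \Big|\ |z_i|\le1\ (i<p),\ \ \sum_iz_i\in T\Big\}.\tag{3.8}$$
This set is the image of $[-1,1]^{p-1}\times T$ under a linear isomorphism, so it has the required properties.

*Case 2: $\kappa<(d+1)/r$.* Here the classical obstruction suffices. Take $G=1$ and $v_1=1-\|y\|^2$, so that $M=\mathbb R^n$ and no index is active.

Apply Lemma 2.5 in dimension one, with $N=K$, $B=K^{(d+1)/\kappa}$ and $K$ large. Write $x=(x_1,\dots,x_{d+1},u)$, and put $f_i=u_i$ for $i<p$ and
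$$f_p=\sum_{j=1}^{d+1}N^{j-1}a_B(x_j)-\sum_{i<p}u_i.$$
Define $T$ by (3.6) with $d+1$ in place of $d$. By Lemma 2.5 (iii), there is a dense set of values $t\in T$ such that $\sum_if_i=t$ on a set $W\times\mathbb R^{p-1}$, with $W\subset(0,1)^{d+1}$ open and non-empty. All points of such a set are local minimizers of $\sum_if_i$. We again obtain (3.8). △

By the proof of Corollary 3.1, the set (3.8) is contained in $f(\mathcal K)$. So Theorem 3.1 (i) and Corollary 3.1 are both optimal.

If $(m-1)(n-p)\ge2$, the order in Theorem 3.1 (ii) is strictly smaller than $r^*$. In these dimensions the full order $m(n-p)$ is needed only because of degenerate lower level problems.

Our last theorem shows that Theorem 3.2 is optimal as well.

**Theorem 3.4.** Let $n,m,r\ge1$, and let $0<\kappa\le1$ with $\kappa<mn/r$. There are $C^r$ constraints, affine in $x$, with $|L|=1$ and locally bounded $Y$, and a set $T'\subset\mathbb R$ of Hausdorff dimension $\kappa$, with the following property. For every $c\in T'\times\mathbb R$, EMFCQ fails at a feasible point of the shifted problem. If $r<mn$, one can take $\kappa=1$ and $T'$ a non-degenerate interval.

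**Proof.** Take Example 3.1 with $d=n$ and without the variable $u$. Put $\ell(x)=\sum_jN^{j-1}x_j$. Restrict $G$ and $v_1$ to the hyperplane $\{\ell=0\}$ of the $(x_1,\dots,x_n,\rho)$-space, and identify this hyperplane with $\mathbb R^n$.

Replacing $(G,v_1)$ by $(G-c_0,v_1+c_1)$ amounts to the substitution
$$x_j\mapsto x_j-c_0,\qquad\rho\mapsto\rho+c_0+c_1.$$
Up to a translation, the shifted constraints are therefore those of Example 3.1 restricted to $\{\ell=t\}$, where $t=-c_0\sum_jN^{j-1}$. Let $T'$ be the set of those $c_0$ for which $t\in T$.

For such $c_0$ write $t=\sum_jN^{j-1}\alpha(e^j)$. Put $x_j=\alpha(e^j)$ and $\rho=\beta(e^1)-\alpha(e^1)$. Since $\alpha=\beta$ when $n\ge2$, we have $x_j+\rho=\beta(e^j)$ for all $j$. By (3.7) and the monotonicity of $\alpha$ and $\beta$, this point is feasible.

At the index $z^j+y_{e^j}$, Lemma 2.5 (ii) gives $G=v_1=0$ and $D_yG=0$. Hence $V(x)$ contains, for each $j$, the differential of the coordinate $x_j$ restricted to $\{\ell=t\}$. The combination of these differentials with the positive weights $N^{j-1}$ is zero. Thus EMFCQ fails. △

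Adding constraints $v_l=1$, which are inactive for $c_l>-1$, gives the corresponding example for every $|L|\ge1$.

## 4. CONCLUSIONS

We determined how many derivatives the first order theory of VGSIP needs for its hypothesis to be typical and its conclusion to be selective. EMFCQ holds for almost every right-hand side of every $C^r$ problem exactly when $r\ge mn$. For $n>p$, the KKT points satisfying EMFCQ have a null set of values in every $C^r$ problem exactly when $r\ge\max\{n-p+1,\ m(n-p)\}$.

Below the second threshold, the locally properly efficient values themselves can be dense in an open set. Hence no other necessary condition with a closed solution set can lower that threshold.

Under the lower level LICQ, and for minimum functions over a fixed manifold, we obtained the sufficient orders of Theorem 3.1 (ii) and Corollary 3.2. We do not claim that these two orders are optimal.

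## REFERENCES

[1] BARBET, L., DAMBRINE, M. and DANIILIDIS, A. (2013): The Morse-Sard theorem for Clarke critical values, **Adv. Math.** 242, 217–227.

[2] BARBET, L., DAMBRINE, M., DANIILIDIS, A. and RIFFORD, L. (2016): Sard theorems for Lipschitz functions and applications in optimization, **Israel J. Math.** 212, 757–790.

[3] CLARKE, F. H. (1975): Generalized gradients and applications, **Trans. Amer. Math. Soc.** 205, 247–262.

[4] DANIILIDIS, A. and PANG, C. H. J. (2009): Continuity of set-valued maps revisited in the light of tame geometry, arXiv:0905.0373.

[5] FEDERER, H. (1969): **Geometric Measure Theory**. Springer, New York.

[6] GEOFFRION, A. (1968): Proper efficiency and the theory of vector maximization, **J. Math. Anal. Appl.** 22, 618–630.

[7] GRINBERG, E. L. (1985): On the smoothness hypothesis in Sard's theorem, **Amer. Math. Monthly** 92, 733–734.

[8] GUERRA-VÁZQUEZ, F., HERNÁNDEZ-REBOLLAR, L. A. and RÜCKMANN, J.-J. (2018): On vector generalized semi-infinite programming, **Investigación Operacional** 39.

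[9] GUERRA-VÁZQUEZ, F., JONGEN, H. TH. and SHIKHMAN, V. (2010): General semi-infinite programming: symmetric Mangasarian-Fromovitz constraint qualification and the closure of the feasible set, **SIAM J. Optimization** 20, 2487–2503.

[10] HAJŁASZ, P., KOROBKOV, M. V. and KRISTENSEN, J. (2017): A bridge between Dubovitskiĭ-Federer theorems and the coarea formula, **J. Funct. Anal.** 272, 1265–1295. Numbering as in arXiv:1603.05858.

[11] IOFFE, A. D. (2007): A Sard theorem for tame set-valued mappings, **J. Math. Anal. Appl.** 335, 882–901.

[12] JONGEN, H. TH., RÜCKMANN, J.-J. and STEIN, O. (1998): Generalized semi-infinite optimization: A first order optimality condition and examples, **Mathematical Programming** 83, 145–158.

[13] MORSE, A. P. (1939): The behavior of a function on its critical set, **Ann. of Math.** 40, 62–70.

[14] NORTON, A. (1986): A critical set with nonnull image has large Hausdorff dimension, **Trans. Amer. Math. Soc.** 296, 367–376.

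[15] RIFFORD, L. (2004): A Morse-Sard theorem for the distance function on Riemannian manifolds, **Manuscripta Math.** 113, 251–265.

[16] ROHDE, A. (1997): On Sard's theorem for nonsmooth functions, **Numer. Funct. Anal. Optim.** 18, 1023–1039.

[17] SAKS, S. (1937): **Theory of the Integral**, 2nd edition. Monografie Matematyczne, Warsaw.

[18] SARD, A. (1942): The measure of the critical values of differentiable maps, **Bull. Amer. Math. Soc.** 48, 883–890.

[19] SPINGARN, J. E. and ROCKAFELLAR, R. T. (1979): The generic nature of optimality conditions in nonlinear programming, **Math. Oper. Res.** 4, 425–430.

[20] STEIN, O. (2001): First-order optimality conditions for degenerate index sets in generalized semi-infinite optimization, **Math. Oper. Res.** 26, 565–582.

[21] WHITNEY, H. (1935): A function not constant on a connected set of critical points, **Duke Math. J.** 1, 514–517.

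[22] YOMDIN, Y. (1983): The geometry of critical and near-critical values of differentiable mappings, **Math. Ann.** 264, 495–515.

[23] YOMDIN, Y. (1984): Maxima of smooth families III: Morse-Sard theorem. Preprint, Max-Planck-Institut für Mathematik, Bonn.
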